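\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}_d}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cs}{\mathcal{C}^s}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}

\title{When does skewing skew? A sharp threshold for the\\ identifiability of skewness on the hypertorus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skewing schemes on the hypertorus multiply a symmetric base density by a weight that carries a skewness parameter. We determine when this parameter can be recovered if the base and its center are unknown. For arctan-skewing, which was designed to avoid singular Fisher Information, it cannot: for every non-zero value of the parameter there is an analytic unimodal base, with non-singular information, whose skewed version is exactly symmetric. The obstruction is smoothness. In dimension $d$, no scheme of H\"older smoothness $s>d/2$ identifies skewness, whereas for every $s<d/2$ there are symmetry modulations that identify it over all symmetric densities. Over bases of Sobolev smoothness $r$, identification is possible if and only if $s\le r+d/2$. Finally, for $d/2<r<s<r+d/2$, the best uniform rate that any scheme allows for estimating skewness or testing symmetry is $n^{-(r+d/2-s)/(2r+2d)}$, up to a logarithmic factor.
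\end{abstract}

\noindent\textbf{Keywords:} Directional statistics; Identifiability; Minimax rates; Small divisors; Symmetry modulation; Tests for symmetry.

\section{Introduction}

Asymmetric data are commonly modelled by perturbing a symmetric density. The best known perturbation is symmetry modulation, which goes back to the skew-normal distribution of Azzalini \cite{Azz}. The symmetric base is multiplied by $1+w$, where $w$ is odd and bounded by one. No new normalizing constant arises, and simulation takes a single random reflection. The weakness of the construction is that a little skewness can look like a shift in location, in which case the Fisher Information matrix is singular at symmetry. Hallin and Ley \cite{HL12,HL14} characterized this phenomenon in Euclidean space and showed that on the real line it slows estimation to the rates $n^{-1/4}$, $n^{-1/6}$ or $n^{-1/8}$.

This paper concerns the hypertorus $\T=(\R/2\pi\Z)^d$, the sample space of, among others, the dihedral angles of proteins. Symmetry modulation was brought to the circle in \cite{UJ,AP} and to $\T$ in \cite{AL}, where the sine-skewing weight $1+\sum_j\lambda_j\sin\theta_j$ is used. This weight is singular for the von Mises and Cosine bases \cite{LV,SLL}. Ley and Loizidou \cite{LL} therefore proposed arctan-skewing, with weight
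\begin{equation}\label{eq:arctan}
1+\sum_{j=1}^d w_j(\theta_j),\qquad
w_j(t)=\frac{2}{\pi d}\arctan\Big(\frac{\lambda_j\sin t}{1+\sin^2t}\Big),\qquad\lambda\in\R^d,
\end{equation}
for which these bases are no longer singular. Following \cite{ALPV,ALL}, they also constructed tests for symmetry in which both the base and its center are unknown.

These results are local in $\lambda$ and treat one base at a time. They leave aside a more basic question. Does $\lambda\ne0$ make the density asymmetric and, more generally, does the density determine $\lambda$? If the center is known, the answer is yes. If the weight is left completely free, the answer is no, since every density is a symmetry modulation about every point \cite{WBG}. The case that matters for the tests above lies in between: a given scheme, with unknown base and center. The identifiability results known to us for directional data assume a parametric base \cite{MSA}. The Euclidean model with unknown base has been studied from the viewpoint of efficient estimation \cite{MKG}. The simulations of \cite[Table S3]{LL} contain a warning, as they show that a shift of the center can mask skewness.

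In the present paper we answer the question for schemes that reweight the base, whether or not they need a normalizing constant. We first show that the masking can be perfect. For every $\lambda\neq0$, some analytic unimodal base has an exactly symmetric arctan-skewed version. We then show that no other smooth weight repairs this, and we find the smoothness at which a repair becomes possible. Below H\"older exponent $d/2$ there are symmetry modulations for which $\lambda$ is identifiable with no assumption on the base density, and above $d/2$ there are none. For smooth bases we obtain the exact threshold and the minimax rate of the best possible scheme.

The proofs combine several classical ideas. Two centers of symmetry generate a translation of $\T$, which leads to a cohomological equation and its small divisors \cite{Her}. The set of rotations for which a given function admits a solution was studied in \cite{BMM}. The exponent $d/2$ is that of Bernstein's theorem on absolutely convergent Fourier series, whose sharpness is shown by the Rudin--Shapiro polynomials \cite{Rud}. Diophantine approximation was already used for parametric identifiability in \cite{MSA}. The passage from Hellinger distances to rates follows Le Cam \cite{LeC} and Donoho and Liu \cite{DL}.

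Section~\ref{sec:id} contains the identifiability results and Section~\ref{sec:inf} the minimax rates. Section~\ref{sec:disc} discusses their scope. All proofs are collected in Section~\ref{sec:tech}.

\section{Skewing schemes and their identifiability}\label{sec:id}

\subsection{Our setting}

All integrals and densities are taken with respect to the uniform probability measure on $\T$. For vectors, $|\cdot|$ is the maximum norm. We write $\hat u(k)=\int u(\theta)e^{-ik\cdot\theta}\,\mathrm d\theta$ for $k\in\Z^d$. As in \cite{LL}, $\F$ is the class of all densities with $f_0(-\theta)=f_0(\theta)$.

A \emph{skewing scheme} is a family of positive continuous weights $W_\lambda$, indexed by a neighborhood of the origin in $\R^d$, with $W_0=1$. It produces the densities
\[
f_{\mu,\lambda;f_0}(\theta)=\frac{f_0(\theta-\mu)\,W_\lambda(\theta-\mu)}{\int f_0W_\lambda},\qquad \mu\in\T,\quad f_0\in\F .
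\]
It is a \emph{symmetry modulation} if $W_\lambda-1$ is odd, and then the denominator equals one. The definition covers arctan-skewing, sine-skewing with $\sum_j|\lambda_j|<1$, and the product versions discussed in \cite{LL}. We say that a scheme \emph{identifies skewness over} $\mathcal G\subset\F$ if
\[
f_{\mu,\lambda;f_0}=f_{\mu',\lambda';g_0}\ \text{ a.e., with } f_0,g_0\in\mathcal G,\quad\text{implies}\quad\lambda=\lambda' .
\]
A scheme that identifies skewness over $\F$ turns every symmetric density into an asymmetric one whenever $\lambda\ne0$.

For $s>0$, let $\Cs$ be the space with norm
\[
\|u\|_{\Cs}=\|u\|_\infty+\sup_{K\ge1}K^s\inf_P\|u-P\|_\infty,
\]
where $P$ runs over the trigonometric polynomials with frequencies $|k|<K$. This is the H\"older space when $s$ is not an integer, and the Zygmund space otherwise. A scheme has \emph{smoothness $s$} if $\log W_\lambda\in\Cs$ for all $\lambda$ and $\|\log W_\lambda\|_{\Cs}=O(|\lambda|)$ as $\lambda\to0$. The schemes just mentioned have smoothness $s$ for every $s$. For the bases we use the Sobolev norms $\|u\|_{H^r}^2=\sum_k\max(1,|k|)^{2r}|\hat u(k)|^2$ and the classes
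\[
\F_r=\{f_0\in\F:\ \log f_0\in H^r\},\qquad r\ge0 .
\]
A density is called \emph{unimodal} if it has exactly one local maximum.

\subsection{Arctan-skewed densities that are symmetric}

\begin{theorem}\label{thm:arctan}
Consider arctan-skewing in any dimension $d\geq1$, and let $\lambda\in\R^d\setminus\{0\}$. There are $\delta\in\T\setminus\{0,\pi\}^d$ and positive, real analytic, unimodal $f_0,g_0\in\F$, both with mode at $0$, such that
\[
f_{0,\lambda;f_0}(\theta)=g_0(\theta-\delta)\qquad\text{for all }\theta\in\T .
\]
Moreover, the Fisher Information matrix for $(\mu,\lambda)$ at symmetry is non-singular for the base $f_0$. The first assertion also holds for sine-skewing with $0<\sum_j|\lambda_j|<1$.
\end{theorem}

Both densities belong to the class of bases used for testing in \cite[Section 3.2.2]{LL}. The null hypothesis and the alternative considered there thus have a common element for every $\lambda\neq0$. At this element, a test of asymptotic level $\alpha$ has asymptotic power at most $\alpha$. This does not contradict local optimality, which concerns a fixed base and $\lambda\to0$.

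The link with the singularity problem is as follows. Symmetry of $f_{0,\lambda;f_0}$ about $\delta$ means that
\begin{equation}\label{eq:coh}
\log f_0(\theta+2\delta)-\log f_0(\theta)=\log W_\lambda(-\theta)-\log W_\lambda(\theta+2\delta).
\end{equation}
To first order in $(\delta,\lambda)$, this is the linear relation between scores studied in \cite[Theorem 1]{LL}. Singular information is therefore the infinitesimal form of \eqref{eq:coh}, and Theorem~\ref{thm:arctan} shows that the finite form has solutions where the infinitesimal one has none.

\subsection{The smoothness threshold}

Our positive results use the symmetry modulations
\begin{equation}\label{eq:tanh}
W_\lambda=1+\tanh(\lambda\cdot\psi),\qquad\lambda\in\R^d,
\end{equation}
where the skewness score $\psi:\T\to\R^d$ is odd. Like arctan-skewing, they have an unrestricted parameter, need no normalizing constant, and can be simulated by one random reflection.

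One score can be written down explicitly. Let $\epsilon_l=\pm1$ be the Rudin--Shapiro sequence, whose sign is given by the parity of the number of pairs of adjacent ones in the binary expansion of $l$. Let $D_m$ be the set of $k\in\Z^d$ with $2^m\le|k|<2^{m+1}$ whose first coordinate of modulus at least $2^m$ is positive. For $j=1,\dots,d$, put
\begin{equation}\label{eq:RS}
\psi^{(s)}_j(\theta)=\sum_{\substack{m\ge0\\ m\equiv j\ (\mathrm{mod}\ d)}}2^{-m(s+d/2)}\sum_{k\in D_m}\epsilon_{|k_1|}\cdots\epsilon_{|k_d|}\,\sin(k\cdot\theta).
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{thm:threshold}
Let $d\ge1$, $r\ge0$ and $s>0$.
\begin{enumerate}
\item[(i)] Let $s>r+d/2$ and take any scheme of smoothness $s$. For all $\lambda,\lambda'$ and almost every $\delta\in\T$, there are positive continuous $f_0,g_0\in\F_r$ with $f_{0,\lambda;f_0}=f_{\delta,\lambda';g_0}$.
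\item[(ii)] Let $s=r+d/2$. The modulation \eqref{eq:tanh} with $\psi=\psi^{(s)}$ has smoothness $s$ and identifies skewness over $\F_r$.
\item[(iii)] Let $s<d/2$. Arbitrarily close in $\Cs$ to any odd $\psi^0\in\Cs$ there is an odd $\psi$ for which the modulation \eqref{eq:tanh} has smoothness $s$ and identifies skewness over the whole class $\F$.
\end{enumerate}
In particular, a scheme of smoothness $s$ that identifies skewness over $\F_r$ exists if and only if $s\le r+d/2$. One that identifies it over $\F$ exists if $s<d/2$ and does not exist if $s>d/2$.
\end{theorem}

By (i), a smooth scheme can confuse any two values of its parameter. In (iii) the bases may be unbounded, discontinuous or zero on a set of positive measure. The score can be taken as close as we wish to that of sine- or arctan-skewing. It can be continuously differentiable when $d\ge3$, and twice so when $d\ge5$.

The mechanism behind (ii) and (iii) is resonance. The unknown base can imitate the weight at frequency $k$ only by using a Fourier coefficient that is larger by a factor $1/|\sin(k\cdot\delta)|$. Whatever $\delta$ is, this factor is at least of order $|k|^d$ for infinitely many $k$. A score with enough mass at all frequencies therefore cannot be imitated.

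\subsection{Fisher Information singularity}

In dimension two or more, the explicit scheme at the threshold also removes the singularity for every base admitted by the tests of \cite{LL}.

\begin{proposition}\label{prop:fisher}
Let $d\ge2$ and take \eqref{eq:tanh} with $\psi=\psi^{(d/2)}$. For every positive, continuously differentiable and unimodal $f_0\in\F$, the Fisher Information matrix for $(\mu,\lambda)$ at symmetry is non-singular.
\end{proposition}

\subsection{Bases from the literature}

The densities of Theorem~\ref{thm:arctan} are not among the usual parametric models. Let $\mathcal M$ be the class of positive, continuously differentiable $f_0\in\F$ such that, for each $j$ and all values of the other coordinates, $\theta_j\mapsto\partial_j\log f_0(\theta)$ extends to a meromorphic function on $\mathbb C$. It contains the von Mises, Sine, Cosine and wrapped normal densities, and all positive symmetric densities that are rational in sines and cosines, such as the bivariate wrapped Cauchy.

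\begin{proposition}\label{prop:mero}
For arctan-skewing, let $f_{\mu,\lambda;f_0}=f_{\mu',\lambda';g_0}$ with $f_0,g_0\in\mathcal M$. Then $f_0(\cdot-\mu)=g_0(\cdot-\mu')$. Moreover, for each $j$, either $\lambda_j=\lambda_j'=0$ or $(\mu_j',\lambda_j')$ equals $(\mu_j,\lambda_j)$ or $(\mu_j+\pi,-\lambda_j)$.
\end{proposition}

If the bases are required to have their unique mode at $0$, then $\mu=\mu'$ and hence $\lambda=\lambda'$. Arctan-skewing is thus identifiable across all these families at once, although it is not identifiable over the analytic unimodal bases.

\section{Inference}\label{sec:inf}

We now ask how well skewness can be inferred, uniformly in the base and the center, from $n$ independent observations. We fix $r>d/2$ and $R>1$ and let the base range over
\[
\B=\{f_0\in\F:\ f_0\ge1/R,\ \|f_0\|_{H^r}\le R\}.
\]
We consider schemes of smoothness $s>r$, so that the skewed densities stay in $H^r$. The law of the sample is denoted by $P^{(n)}_{\mu,\lambda;f_0}$, and we set
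\[
\gamma=\frac{r+d/2-s}{2(r+d)} .
\]

\begin{theorem}\label{thm:minimax}
Let $d/2<r<s$.
\begin{enumerate}
\item[(i)] Let $s>r+d/2$. For every scheme of smoothness $s$ there is $\varepsilon>0$ such that, whenever $|\lambda|\le\varepsilon$, we have $f_{0,\lambda;f_0}=f_{\delta,0;g_0}$ for some $f_0,g_0\in\B$ and $\delta\in\T$.
\item[(ii)] Let $s<r+d/2$. For every scheme of smoothness $s$ and every $\eta>0$ there is $\varepsilon>0$ such that, whenever $n\geq1$ and $|\lambda|\le\varepsilon n^{-\gamma}$,
\[
\big\|P^{(n)}_{0,\lambda;f_0}-P^{(n)}_{\delta,0;g_0}\big\|_{\mathrm{TV}}\le\eta
\]
for some $f_0,g_0\in\B$ and $\delta\in\T$.
\item[(iii)] Let $s<r+d/2$ and take \eqref{eq:tanh} with $\psi=\psi^{(s)}$. There are estimators $\hat\lambda_n$ and a constant $C$ such that, for $n\ge2$,
\[
\sup_{\mu\in\T,\ |\lambda|\le1,\ f_0\in\B}\E_{\mu,\lambda;f_0}|\hat\lambda_n-\lambda|\le C\Big(\frac{\log n}{n}\Big)^{\gamma}.
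\]
\end{enumerate}
\end{theorem}

By (i), above the threshold there is no uniformly consistent estimator of $\lambda$. By (ii), below the threshold every estimator has maximal risk at least of order $n^{-\gamma}$. Also, every level $\alpha$ test for symmetry has power at most $\alpha+\eta$ against some alternative with $|\lambda|=\varepsilon n^{-\gamma}$. By (iii), the estimator $\hat\lambda_n$ and the test that rejects for large $|\hat\lambda_n|$ attain these bounds up to the logarithm.

Note that $\gamma<1/6$ throughout. With unknown base and center, no scheme of smoothness $s>r$ reaches even the rate $n^{-1/6}$ of the singular skew-normal model.

\section{Discussion}\label{sec:disc}

Passing from one smooth weight to another changes the bases for which skewness is confounded with location, but never removes them. For the parametric models fitted in practice this is harmless in the case of arctan-skewing, by Proposition~\ref{prop:mero}. In the semi-parametric model, a non-zero skewness parameter need not mean asymmetry, even when the Fisher Information is non-singular. A uniform guarantee requires a restriction on the base, a weight of limited smoothness, or a mechanism other than reweighting, such as the transformation of scale in \cite{JP}. The schemes of Theorem~\ref{thm:threshold} show what is attainable, and we make no claim about their fit to data.

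Some cases are not settled here. We do not know whether skewness can be identified over all of $\F$ at exactly $s=d/2$, although Theorem~\ref{thm:threshold}(ii) covers all bases with square-integrable logarithm. Theorem~\ref{thm:minimax} leaves a logarithmic gap and does not give the rate for $s\le r$ or $s=r+d/2$. Finally, the bases in the general lower bounds need not be unimodal. We prove unimodality for sine- and arctan-skewing only.

\section{Technical details}\label{sec:tech}

Constants $c,C>0$ may change from line to line. We write $\langle x\rangle$ for the distance from $x$ to $2\pi\Z$, and $h(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance. We use the following standard facts.

\begin{enumerate}
\item[(F1)] By Parseval's identity, $\sum_{|k|\ge K}|\hat u(k)|^2\le\|u\|_{\Cs}^2K^{-2s}$. Hence $\Cs$ embeds in $H^r$ for $r<s$.
\item[(F2)] Let $X$ be $\Cs$, or $H^r$ with $r>d/2$. Then $X$ embeds in the continuous functions. If $F$ is smooth and $F(0)=0$, then $\|F\circ u\|_X\le C\|u\|_X$ on bounded subsets of $X$ \cite[Chapter 2]{BCD}.
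\item[(F3)] (Dirichlet.) For $\delta\in\T$ and an integer $K\ge1$, some $k$ with $0<|k|\le K$ has $\langle k\cdot\delta\rangle\le2\pi K^{-d}$. Infinitely many $k$ have $\langle k\cdot\delta\rangle\le2\pi|k|^{-d}$. If $d\ge2$ and $\alpha\in\R^d$, infinitely many $k$ have $|k\cdot\alpha|\le C_\alpha|k|^{1-d}$.
\item[(F4)] (Le Cam, Birg\'e.) If two convex sets of densities are at Hellinger distance at least $\tau$, there is a test between them, based on $n$ observations, whose error probabilities are uniformly at most $e^{-n\tau^2/2}$ \cite[Chapter 16]{LeC}.
\end{enumerate}

Put $b_\lambda(k)=\im\widehat{\log W_\lambda}(k)$. This sequence is odd in $k$, and the odd part of $\log W_\lambda$ is $\sum_k ib_\lambda(k)e^{ik\cdot\theta}$.

\begin{lemma}\label{lem:fourier}
\begin{enumerate}
\item[(a)] A density $f$ with integrable logarithm $u$ equals $f_{\mu,\lambda;f_0}$ for some $f_0\in\F$ if and only if
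\begin{equation}\label{eq:crit}
\im\big(\hat u(k)e^{ik\cdot\mu}\big)=b_\lambda(k)\qquad\text{for all }k .
\end{equation}
In that case $\log f_0=u(\mu+\cdot)-\log W_\lambda+\mathrm{const}$.
\item[(b)] If $u=\log f_{\mu,\lambda;f_0}$ and $\tilde u=\log f_{\mu+\delta,\lambda';g_0}$ are integrable, then
\begin{equation}\label{eq:ineq}
|b_\lambda(k)-b_{\lambda'}(k)|\le\|u-\tilde u\|_1+|\hat u(k)|\,\langle k\cdot\delta\rangle .
\end{equation}
\item[(c)] Let the scheme have smoothness $s>r+d/2$, with $r\ge0$. For almost every $\delta$, the coefficients
\[
\hat u(0)=0,\qquad\hat u(k)=\frac{b_{\lambda'}(k)-b_\lambda(k)e^{-ik\cdot\delta}}{\sin(k\cdot\delta)}\quad(k\ne0)
\]
define a real continuous $u\in H^r$ that satisfies \eqref{eq:crit} for both $(0,\lambda)$ and $(\delta,\lambda')$. For some such $\delta$,
\[
\|u\|_{H^r}\le C\big(\|\log W_\lambda\|_{\Cs}+\|\log W_{\lambda'}\|_{\Cs}\big).
\]
If both weights are real analytic, so is $u$ for almost every $\delta$.
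\end{enumerate}
\end{lemma}

\begin{proof}
Condition \eqref{eq:crit} says that $u(\mu+\cdot)-\log W_\lambda$ has real Fourier coefficients, that is, that it is even. This gives (a). Subtracting the two instances of \eqref{eq:crit} and using $|e^{ix}-1|\le\langle x\rangle$ gives (b).

For (c), the two instances of \eqref{eq:crit} and the relation $\hat u(-k)=\overline{\hat u(k)}$ follow by substitution. Let $\delta$ be uniform on $\T$. For $k\ne0$, $k\cdot\delta$ is uniform modulo $2\pi$, so $\E|\sin(k\cdot\delta)|^{-q}$ is finite and independent of $k$ for $0<q<1$. Since $s-r>d/2$, we can choose such a $q$ with $q(s-r+d/2)>d$. Subadditivity of $x\mapsto x^q$, H\"older's inequality on each shell $2^m\le|k|<2^{m+1}$ and (F1) give
\[
\E\Big(\sum_{k\neq0}|k|^r|\hat u(k)|\Big)^q\le C\big(\|\log W_\lambda\|_{\Cs}+\|\log W_{\lambda'}\|_{\Cs}\big)^q\sum_{m\ge0}2^{m(d-q(s-r+d/2))}<\infty .
\]
The sum on the left dominates $\|u\|_\infty$ and $\|u\|_{H^r}$, which proves the first two claims. For analytic weights, $b_\lambda$ and $b_{\lambda'}$ decay exponentially. The expectation then stays finite with $e^{c|k|}$ in place of $|k|^r$, for small $c$.
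\end{proof}

\begin{lemma}\label{lem:branch}
Let $w_j$ be as in \eqref{eq:arctan}, with $\lambda_j\ne0$. Then $w_j'$ is meromorphic on $\mathbb C$ and has poles. Every pole has real part in $\pi\Z$, and continuing $w_j$ once around a pole adds a non-zero constant to it.
\end{lemma}

\begin{proof}
Up to a constant factor, $w_j'$ is the logarithmic derivative of
\[
\frac{1+\sin^2z+i\lambda_j\sin z}{1+\sin^2z-i\lambda_j\sin z}.
\]
The numerator and denominator have no common zero, so each zero of either is a pole with non-zero residue. They vanish exactly when $\sin z=iy$ with $y^2\pm\lambda_jy=1$. These values of $y$ are real, and $\sin z$ is purely imaginary only if $\operatorname{Re}z\in\pi\Z$.
\end{proof}

\begin{lemma}\label{lem:RS}
The modulation \eqref{eq:tanh} with $\psi=\psi^{(s)}$ has smoothness $s$. For every $k_0\ne0$ and every $j$, one of the vectors $k=2^lk_0$, $0\le l<d$, satisfies
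\begin{equation}\label{eq:low}
|b_\lambda(k)-b_{\lambda'}(k)|\ge\tfrac12|\lambda_j-\lambda_j'|\,|k|^{-s-d/2}\qquad\text{for all }\lambda,\lambda' .
\end{equation}
\end{lemma}

\begin{proof}
The Rudin--Shapiro bound \cite{Rud} is $|\sum_{l<N}\epsilon_le^{ilx}|\le5\sqrt N$ for all $N$ and $x$. The set $D_m$ is a disjoint union of $d$ boxes. On each box the sum of $\epsilon_{|k_1|}\cdots\epsilon_{|k_d|}e^{ik\cdot\theta}$ factorizes into $d$ sums of size $O(2^{m/2})$. The $m$th term of \eqref{eq:RS} is therefore uniformly $O(2^{-ms})$, and $\psi^{(s)}\in\Cs$. Now
\[
\log W_\lambda=\lambda\cdot\psi-\log\cosh(\lambda\cdot\psi),
\]
so the scheme has smoothness $s$ by (F2), and the odd part of $\log W_\lambda$ is $\lambda\cdot\psi$. Thus $b_\lambda(k)=\pm\frac12\lambda_j2^{-m(s+d/2)}$ when $2^m\le|k|<2^{m+1}$ and $m\equiv j$ modulo $d$. Doubling $k$ increases $m$ by one.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:arctan}}]
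Write $W_\lambda=1+w$ with $w(\theta)=\sum_jw_j(\theta_j)$, and $b=b_\lambda$. Suppose first that no $\lambda_j$ vanishes. For both schemes, $w_j$ is odd and analytic and vanishes only at $0$ and $\pi$. Moreover,
\[
\lambda_jw_j'(0)>0>\lambda_jw_j'(\pi),\qquad\sum_j\|w_j\|_\infty<1.
\]
The odd part of $\log W_\lambda$ is $L=\artanh w$. By Lemma~\ref{lem:fourier} with $\lambda'=0$, for almost every $\delta$ the function
\[
v(\theta)=-\sum_{k\ne0}\frac{b(k)}{\sin(k\cdot\delta)}e^{ik\cdot\theta}
\]
is analytic and even. The identity in the theorem then holds with the analytic symmetric densities $g_0\propto e^v$ and $f_0\propto e^{v(\cdot-\delta)}/W_\lambda$. It remains to choose $\delta$.

\emph{Choice of $\delta$.} Let $\delta_j=\operatorname{sign}(\lambda_j)\,t^jU_j$, where $0<t<1$ and the $U_j$ are independent and uniform on $[1,2]$. Let $Z_j$ be the set of $k$ whose first non-zero coordinate is the $j$th. Let $v_j$ and $L_j$ be the parts of $v$ and $L$ with frequencies in $Z_j$. They depend only on $\theta_j,\dots,\theta_d$.

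For fixed $k\in Z_j$, we have $\delta_j/\sin(k\cdot\delta)\to1/k_j$ as $t\to0$, uniformly in $U_1,\dots,U_d$. Given all $U_l$ with $l\neq j$, the variable $k\cdot\delta$ is uniform on an interval of length at least $t^j$. The average of $|\sin|^{-1/2}$ over such an interval is at most $Ct^{-j/2}$. Hence $\E|\delta_j/\sin(k\cdot\delta)|^{1/2}\le C$, uniformly in $k\in Z_j$ and $t$. Since $b$ decays exponentially, subadditivity and dominated convergence give
\[
\E\Big(\sum_{k\in Z_j}|k|^2|b(k)|\,\Big|\frac{\delta_j}{\sin(k\cdot\delta)}-\frac1{k_j}\Big|\Big)^{1/2}\longrightarrow0 .
\]
We can therefore pick a sequence of $\delta$, with $t\to0$, along which $v$ is analytic and
\[
\delta_jv_j\to V_j:=-\sum_{k\in Z_j}\frac{b(k)}{k_j}e^{ik\cdot\theta}\qquad(j=1,\dots,d),
\]
uniformly together with the derivatives up to order two. Note that $\partial_jV_j=-L_j$. Also $\partial_jv=\sum_{l\le j}\partial_jv_l$, and $\delta_j/\delta_l\to0$ for $l<j$. For both $u=\log g_0$ and $u=\log f_0$ it follows that
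\begin{equation}\label{eq:field}
(\delta_1\partial_1u,\dots,\delta_d\partial_du)\longrightarrow-(L_1,\dots,L_d),
\end{equation}
uniformly together with the first derivatives.

\emph{Unimodality.} Let $M_j$ be the average of $L$ over $\theta_1,\dots,\theta_{j-1}$. Then $L_j=M_j-M_{j+1}$ and $M_{d+1}=0$. We have
\[
M_j=G_j\Big(\sum_{l\ge j}w_l(\theta_l)\Big),\qquad G_j(x)=\int\artanh\Big(x+\sum_{l<j}w_l(\theta_l)\Big)\,\mathrm d\theta,
\]
where $G_j$ is odd and $G_j'>0$. The limit in \eqref{eq:field} thus vanishes exactly when all $w_j(\theta_j)$ vanish, that is, on $\{0,\pi\}^d$. At these points its Jacobian is triangular, with non-zero diagonal entries $-G_j'(0)w_j'(\theta_j)$.

For small $t$, the function $u$ therefore has exactly $2^d$ critical points. Since $u$ is even, they are the points of $\{0,\pi\}^d$. If such a point has $\theta_j=\pi$, then \eqref{eq:field} and the sign of $\delta_j$ give $\partial_j^2u>0$ there. The only local maximum is therefore $0$. We also take $t$ so small that $|\delta_j|<\pi/2$ for all $j$.

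If some $\lambda_j$ vanish, we carry out the construction in the remaining coordinates. We then multiply $f_0$ and $g_0$ by a von Mises density proportional to $e^{\cos\theta_j}$, and set $\delta_j=0$, for each $j$ with $\lambda_j=0$. All properties are preserved.

\emph{Non-singularity.} Consider arctan-skewing and let $\phi(t)=\sin t/(1+\sin^2t)$. We must show that a relation $\alpha\cdot\nabla\log f_0=\sum_j\beta_j\phi(\theta_j)$ between the scores forces $\alpha=\beta=0$. Applying $\alpha\cdot\nabla$ to \eqref{eq:coh} gives
\[
\sum_j\beta_j\big(\phi(\theta_j+2\delta_j)-\phi(\theta_j)\big)
=-\frac{\alpha\cdot\nabla w(\theta)}{1-w(\theta)}-\frac{\alpha\cdot\nabla w(\theta+2\delta)}{1+w(\theta+2\delta)} .
\]
Fix $j$ with $\lambda_j\ne0$, and continue this identity in $\theta_j$ once around a pole of $w_j'$. By Lemma~\ref{lem:branch} and $0<|2\delta_j|<\pi$, the only change is that the first denominator is shifted by a non-zero constant. Hence $\alpha\cdot\nabla w\equiv0$, and $\alpha_l=0$ whenever $\lambda_l\ne0$. The relation becomes $\sum_l\beta_l\phi(\theta_l)=-\sum_{l:\lambda_l=0}\alpha_l\sin\theta_l$. As $\phi$ and $\sin$ are linearly independent and have mean zero, $\alpha=\beta=0$.
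\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:threshold}}]
(i) Take $u$ from Lemma~\ref{lem:fourier}(c) and $f\propto e^u$. Lemma~\ref{lem:fourier}(a) gives the two representations of $f$. Their bases are positive and continuous, and lie in $\F_r$ by (F1).

(ii) Suppose that $f_{\mu,\lambda;f_0}=f_{\mu+\delta,\lambda';g_0}$ with bases in $\F_r$. The logarithm $u$ of this density lies in $H^r$, so $\hat u(k)=o(|k|^{-r})$. Fix $j$. By (F3) and Lemma~\ref{lem:RS}, there are arbitrarily large $k$ that satisfy both \eqref{eq:low} and $\langle k\cdot\delta\rangle\le C|k|^{-d}$. Along these, \eqref{eq:ineq} reads
\[
|\lambda_j-\lambda_j'|\,|k|^{-r-d}=o(|k|^{-r-d}).
\]
Hence $\lambda_j=\lambda_j'$.

(iii) The logarithm of the base need no longer be integrable, so we replace Fourier coefficients by a tightness argument.

\emph{Step 1: a random score.} Fix $0<\eta<d/2-s$. For $m\geq1$, let $Q_m$ contain one vector from each pair $\pm k$ with $0<|k|\le2^m$. With independent standard normal variables $\xi_{jmk}$, set
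\[
\Xi_j(\theta)=\sum_{m\ge1}2^{m(\eta-d)}\sum_{k\in Q_m}\xi_{jmk}\sin(k\cdot\theta).
\]
By the Salem--Zygmund bound \cite[Chapter 6]{Kah}, almost surely the inner sum is $O(\sqrt m\,2^{md/2})$ uniformly in $\theta$. So $\Xi\in\Cs$. We fix $\varepsilon>0$ and show that $\psi=\psi^0+\varepsilon\Xi$ almost surely identifies skewness over $\F$. Letting $\varepsilon$ run through a sequence tending to zero then proves (iii), since the smoothness of the scheme follows from (F2).

\emph{Step 2: two representations imply tightness.} Suppose that $f=f_{0,\lambda;f_0}=f_{\delta,\lambda';g_0}$, where we have taken $\mu=0$ without loss of generality. Almost everywhere,
\[
f(\theta)=e^{2\lambda\cdot\psi(\theta)}f(-\theta),\qquad f(\theta+2\delta)=e^{2\lambda'\cdot\psi(\theta+\delta)}f(-\theta).
\]
Eliminating $f(-\theta)$ and iterating gives $f(\theta+2N\delta)=e^{2S_N(\theta)}f(\theta)$, where
\[
S_N(\theta)=\sum_{l=0}^{N-1}\Big(\lambda'\cdot\psi\big(\theta+(2l+1)\delta\big)-\lambda\cdot\psi(\theta+2l\delta)\Big).
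\]
Let $p>0$ be the measure of $\{f>0\}$. Choose $M$ such that $A=\{f>0,\ |\log f|>M\}$ has measure at most $p/4$. If $f(\theta)>0$ and neither $\theta$ nor $\theta+2N\delta$ lies in $A$, then $|S_N(\theta)|\le M$. Therefore
\begin{equation}\label{eq:tight}
\operatorname{meas}\{|S_N|\le M\}\ge p/2\qquad\text{for all }N .
\end{equation}
We show that, almost surely, \eqref{eq:tight} fails for all $M$, $p$, $\delta$ and $\lambda\ne\lambda'$ simultaneously. It suffices to treat, for each integer $q\ge1$, the compact set $\Pi_q$ of triples $(\delta,\lambda,\lambda')$ with $|\lambda|,|\lambda'|\le q$ and $|\lambda-\lambda'|\ge1/q$. The constants below are uniform over $\Pi_q$.

\emph{Step 3: many frequencies resonate.} Fix a triple in $\Pi_q$ and a large $m$. Put $K=2^m$ and $N=\lceil K^{d-\eta}\rceil$. The $m$th block of $\Xi$ contributes to $S_N(\theta)$ the term
\[
\sum_{j=1}^d\sum_{k\in Q_m}\xi_{jmk}\im\big(c_{jk}e^{ik\cdot\theta}\big),\qquad
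c_{jk}=\varepsilon K^{\eta-d}\big(\lambda_j'e^{ik\cdot\delta}-\lambda_j\big)\sum_{l=0}^{N-1}e^{2il\,k\cdot\delta}.
\]
Clearly $|c_{jk}|\le C$. Call $k\in Q_m$ resonant if $\langle k\cdot\delta\rangle\le1/(4N)$, and let $T$ be the number of resonant $k$. Divide the circle into $\lceil8\pi N\rceil$ equal arcs. One of them contains $k\cdot\delta$ for at least $cK^\eta$ vectors $k\in\{0,\dots,K\}^d$. Taking differences shows that $T\ge cK^\eta$.

Choose $j$ with $|\lambda_j-\lambda_j'|\ge1/q$. For resonant $k$, the geometric sum has real part at least $N/2$, and $|\lambda_j'e^{ik\cdot\delta}-\lambda_j|\ge1/(2q)$. Hence $|c_{jk}|\ge c$.

\emph{Step 4: $S_N$ is rarely small.} Condition on all blocks other than the $m$th. Then $S_N(\theta)$ is Gaussian, with variance at least
\[
c\sum_{k\text{ resonant}}\sin^2(k\cdot\theta+\arg c_{jk})
=\frac c2\Big(T-\sum_{k\text{ resonant}}\cos(2k\cdot\theta+2\arg c_{jk})\Big).
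\]
The cosines are orthogonal on $\T$. By Chebyshev's inequality, the variance is at least $cT/4$ outside a set of $\theta$ of measure at most $2/T$. Let
\[
Y=\int\chi\big(K^{-\eta/4}S_N(\theta)\big)\,\mathrm d\theta,\qquad\chi(x)=\min\{1,(2-|x|)_+\}.
\]
Bounding the Gaussian density by its maximum shows that the conditional mean of $Y$ is at most $2/T+CK^{\eta/4}T^{-1/2}\le CK^{-\eta/4}$.

By Parseval's identity and $|c_{jk}|\le C$, the variable $Y$ is a Lipschitz function of $(\xi_{jmk})_{j,k}$ for the Euclidean norm, with constant $\ell\leq CK^{-\eta/4}$. The Gaussian concentration inequality $\Prob(Y>\E Y+x)\le e^{-x^2/(2\ell^2)}$, applied conditionally, gives
\begin{equation}\label{eq:conc}
\Prob\big(Y>2K^{-\eta/8}\big)\le\exp(-cK^{\eta/4}).
\end{equation}

\emph{Step 5: all parameters at once.} Let $s_0=\min(s,1/2)$ and take a net in $\Pi_q$ of mesh $K^{-d-2d/s_0}$. Its size is polynomial in $K$. By \eqref{eq:conc} and the Borel--Cantelli lemma, almost surely $Y\le2K^{-\eta/8}$ at all points of the net, for all large $m$.

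The score $\psi$ is H\"older continuous with exponent $s_0$. Moving a triple to the nearest point of the net therefore changes $S_N$ uniformly by $O(NK^{-2d})=o(1)$. Almost surely, for all large $m$,
\[
\sup_{\Pi_q}\ \operatorname{meas}\big\{|S_N|\le K^{\eta/4}-1\big\}\le2K^{-\eta/8}.
\]
This contradicts \eqref{eq:tight} as $m\to\infty$.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Proposition~\ref{prop:fisher}}]
Let $u=\log f_0$. The information matrix is singular only if $\alpha\cdot\nabla u=\beta\cdot\psi$ for some $(\alpha,\beta)\ne0$. This relation gives $|b_\beta(k)|=|k\cdot\alpha|\,|\hat u(k)|$, and $\hat u(k)=o(|k|^{-1})$ by the Riemann--Lebesgue lemma. Fix $j$. By (F3) and Lemma~\ref{lem:RS}, there are arbitrarily large $k$ with
\[
|k\cdot\alpha|\le C|k|^{1-d}\quad\text{and}\quad|b_\beta(k)|\ge\tfrac12|\beta_j||k|^{-d}.
\]
So $\beta=0$. Then $f_0$ is constant along lines of direction $\alpha$, and unimodality forces $\alpha=0$.
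\end{proof}

\begin{proof}[\rm\textbf{Proof of Proposition~\ref{prop:mero}}]
Put $A=W_\lambda(\cdot-\mu)$ and $B=W_{\lambda'}(\cdot-\mu')$. Fix $j$ with $\lambda_j\ne0$, and fix the other coordinates. As functions of $\theta_j$, both $\partial_jA$ and $\partial_jB$ are meromorphic on $\mathbb C$. So is $\partial_jA/A-\partial_jB/B$, by the assumption on the bases.

By Lemma~\ref{lem:branch}, a loop around a pole of $\partial_jA$ adds a constant $a\ne0$ to $A$ and some constant $a'$ to $B$. Running through the loop $m$ times gives
\[
\frac{\partial_jA}{A+ma}-\frac{\partial_jB}{B+ma'}=\frac{\partial_jA}{A}-\frac{\partial_jB}{B}.
\]
Let $m\to\infty$. If $a'=0$, we obtain $\partial_jA\equiv0$, which is false. So $a'\ne0$, and $\partial_j\log(A/B)=0$. The same conclusion holds by symmetry if $\lambda_j'\ne0$, and trivially if $\lambda_j=\lambda_j'=0$.

Thus $A/B$ is constant. Both $A$ and $B$ integrate to one, so $A=B$ and $f_0(\cdot-\mu)=g_0(\cdot-\mu')$. The summands in \eqref{eq:arctan} have mean zero, so they agree one by one. Comparing their zeros and their slopes at the zeros gives the remaining claim.
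\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:minimax}}]
By (F2) and $R>1$, there is $c_0>0$ such that $e^u/\int e^u\in\B$ for every even $u$ with $\|u\|_{H^r}\le c_0$. By (F1), $\|\log W_\lambda\|_{H^r}\le C|\lambda|$ for small $\lambda$.

(i) Lemma~\ref{lem:fourier}(c) with $\lambda'=0$ provides $\delta$ and $u$ with $\|u\|_{H^r}\le C|\lambda|$. For small $\lambda$, the two bases given by Lemma~\ref{lem:fourier}(a) then lie in $\B$.

(ii) We imitate the weight at all frequencies except the most resonant ones. Let $K=n^{1/(2r+2d)}$, so that the assumption reads $|\lambda|\le\varepsilon K^{s-r-d/2}$. Choose $a$ with $2(s-r)<a<d$ and set
\[
t_k=\kappa K^{-d}\max\{1,(K/|k|)^a\},\qquad k\ne0 .
\]
Since $a<d$, we can fix $\kappa>0$, independent of $K$, such that $\sum_{0<|k|\le K}t_k\le1/4$. For $\delta\in\T$, let $I=\{k\ne0:|\sin(k\cdot\delta)|\ge t_k\}$ and
\[
v(\theta)=-\sum_{k\in I}\frac{b_\lambda(k)}{\sin(k\cdot\delta)}e^{ik\cdot\theta},\qquad
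\rho(\theta)=\sum_{k\notin I}ib_\lambda(k)e^{ik\cdot\theta}.
\]
Take $\delta$ uniform on $\T$. Then $\Prob(k\notin I)\le t_k$ and $\E[\mathbf 1_{k\in I}\sin^{-2}(k\cdot\delta)]\le C/t_k$. Summing over dyadic shells with (F1), and using $a>2(s-r)>0$, we get
\begin{align*}
\E\|v\|_{H^r}^2&\le C\sum_{k\ne0}\frac{|k|^{2r}b_\lambda(k)^2}{t_k}\le C|\lambda|^2K^{d+2r-2s}\le C\varepsilon^2,\\
\E\sum_{|k|>K,\ k\notin I}b_\lambda(k)^2&\le C|\lambda|^2K^{-d-2s}\le C\varepsilon^2/n .
\end{align*}
Moreover, with probability at least $3/4$, the set $I$ contains all $k$ with $0<|k|\le K$. By Markov's inequality, some $\delta$ therefore has $\|v\|_{H^r}\le C\varepsilon$ and $\|\rho\|_2\le C\varepsilon n^{-1/2}$. We also have $\|\rho\|_{H^r}\le\|\log W_\lambda\|_{H^r}\le C\varepsilon$.

Let $g\propto e^{v(\cdot-\delta)}$ and $f\propto ge^\rho$. Since $v$ is even, $g=f_{\delta,0;g_0}$ with $g_0\propto e^v$. The function $\log f$ satisfies \eqref{eq:crit} for $(0,\lambda)$, so $f=f_{0,\lambda;f_0}$ with
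\[
f_0\propto\exp\{v(\cdot-\delta)+\rho-\log W_\lambda\}.
\]
For small $\varepsilon$, both bases lie in $\B$. As $v$ and $\rho$ are uniformly bounded, $h(f,g)\le C\|\rho\|_2$. The total variation distance between the laws of the two samples is at most $\sqrt n\,h(f,g)\le C\varepsilon$, which is at most $\eta$ for small $\varepsilon$.

(iii) Let $f=f_{\mu,\lambda;f_0}$ and $g=f_{\mu+\delta,\lambda';g_0}$, with $f_0,g_0\in\B$ and $|\lambda|,|\lambda'|\le1$. By (F1) and (F2), their logarithms are bounded in $H^r$ and in the supremum norm, uniformly in all parameters. Hence $|\widehat{\log f}(k)|\le C|k|^{-r}$ and $\|\log f-\log g\|_1\le Ch(f,g)$.

Fix $j$ and an integer $K\ge1$. By (F3) and Lemma~\ref{lem:RS}, some $k$ with $0<|k|\le2^dK$ satisfies \eqref{eq:low} and $\langle k\cdot\delta\rangle\le CK^{-d}$. Since $s>r$, inequality \eqref{eq:ineq} gives
\[
|\lambda_j-\lambda_j'|\le C\big(K^{s+d/2}h(f,g)+K^{s-r-d/2}\big).
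\]
Taking $K=\lceil h(f,g)^{-1/(r+d)}\rceil$, or $K\to\infty$ if $f=g$, yields
\begin{equation}\label{eq:modulus}
|\lambda-\lambda'|\le C\,h(f,g)^{2\gamma}.
\end{equation}

The map $(\mu,\lambda)\mapsto f_{\mu,\lambda;f_0}$ is H\"older continuous into $L^1$, uniformly over $\B$. For some constant $A$ there is thus a grid of at most $n^A$ points that approximates every $(\mu,\lambda)$ within $1/n$ and the corresponding density within $n^{-2}$ in $L^1$. At a cost of $C/n$ in the risk, we may assume that the true parameter is a grid point $z_0$.

For each grid point $z$, the set $\mathcal P_z=\{f_{z;f_0}:f_0\in\B\}$ is convex, because $\B$ is convex and symmetry modulation is linear in the base. Put $\tau^2=2(A+1)(\log n)/n$. For each pair of grid points whose sets are at Hellinger distance at least $\tau$, carry out the test in (F4). Let $\hat z=(\hat\mu_n,\hat\lambda_n)$ be the first grid point that wins all of its tests, or an arbitrary grid point if there is none.

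With probability at least $1-n^Ae^{-n\tau^2/2}=1-1/n$, the point $z_0$ wins all of its tests. On this event $\hat z$ was not tested against $z_0$, so $\mathcal P_{\hat z}$ and $\mathcal P_{z_0}$ are at distance less than $\tau$. Then $|\hat\lambda_n-\lambda|\le C\tau^{2\gamma}$ by \eqref{eq:modulus}. The loss is bounded, so the risk is at most $C\tau^{2\gamma}+C/n\le C((\log n)/n)^\gamma$.
\end{proof}

\end{document}
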